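# Trading Precision for Size with Nonmonotone Multivalued Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract**

A neuron with $k$ output levels carries $\log k$ bits, but it reads all its inputs through one weighted sum, so it is not evident that it can do the work of $\log k$ gates. This paper shows that it nearly can, however the gates are wired. For $k\ge4$, every single-output Boolean circuit with $s$ gates of fan-in two is simulated by $O(1+s\,2^{\log^*k}/\log k)$ nonmonotone $k$-ary neurons, with at most a constant factor increase in depth. In the worst case this is optimal up to the factor $2^{\log^*k}$. For circuits over a $q$-letter alphabet the worst-case size is $\Theta(1+s\log q/\log k)$, provided that $k\ge q^2$ and $k$ is at most a tower of exponentials of fixed height over $q$. Each neuron has its own transfer function. If thresholds must be equally spaced, no such general saving exists. A related construction multiplies two $n$-bit numbers with $O(n\,2^{\log^*n})$ ordinary threshold gates of unbounded fan-in, using polynomial weights and depth $O(\log n)$.

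## 1. Introduction

Let $\mathbf Z_k=\{0,\ldots,k-1\}$. A *nonmonotone $k$-ary neuron* is specified by real weights $w_1,\ldots,w_n$, thresholds $t_1<\cdots<t_{k-1}$ and output values $c_0,\ldots,c_{k-1}\in\mathbf Z_k$. It computes $g(\sum_i w_ix_i)$, where the *transfer function* is

$$g(y)=c_i\quad\text{for } t_i\le y<t_{i+1}\qquad(t_0=-\infty,\ t_k=+\infty).$$

The neuron is *homogeneous* if $c_i=i$ for all $i$. It is *uniform* if, in addition, its thresholds are equally spaced. A homogeneous binary neuron is an ordinary threshold gate.

A *neural circuit* is an acyclic network of neurons, in which connections may skip layers. Its *size* is the number of neurons and its *depth* is the largest number of neurons on a path. Its *weight* is the sum of the absolute values of its weights. A *circuit over $\mathbf Z_q$* consists instead of arbitrary gates with at most two inputs and one output, all in $\mathbf Z_q$. For $q=2$ this is a Boolean circuit. Circuits have one output unless stated otherwise.

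Obradović and Parberry [13] used homogeneous neurons to model analog neurons with $\log k$ bits of precision. Obradović [12] introduced the nonmonotone model and showed that it gives small circuits for addition and for symmetric functions. He asked for a general theory of the best trade-off between the complexity of the neurons and the size and depth of the network.

Savings from more complex neurons are known for other particular functions. For example, sigmoid neurons with unrestricted weights compute selection and inner product with fewer gates than threshold circuits need [7, 10]. At the other extreme, a fixed number of suitable neurons can store a whole function table in sufficiently long weights [3]. We know of no earlier result that determines what a given precision saves on an arbitrary circuit.

The difficulty lies in the wiring. One neuron can store the values of about $\log k$ gates. However, those values may be needed at $\log k$ different places, and the gates may take their inputs from $\log k$ different neurons. A receiver then wants one bit from each of many words, and it sees only a weighted sum of the complete words. The unwanted bits, about $\log^2k$ of them, must fit into the $\log k$ bits that it can resolve without disturbing the wanted ones.

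Logarithms are to base two, and $\log^*x$ is the number of times the logarithm must be applied to bring $x$ to at most 1. Put

$$\lambda=\lambda(q,k)=\frac{\log k}{2^{\log^*k-\log^*q}\,\log q}.$$

Our main result, Theorem 4, states that for $k\ge q^2$ a circuit over $\mathbf Z_q$ of size $s$ and depth $d$ has a nonmonotone $k$-ary neural circuit of size $O(1+s/\lambda)$ and depth $O(d)$. All weighted sums in that circuit lie in $\mathbf Z_k$. Theorem 9 gives a worst-case lower bound of $\Omega(s\log q/\log k)$, even with arbitrary real weights. The two bounds differ by the factor $2^{\log^*k-\log^*q}$, which we do not remove in general. All implied constants are absolute. Size does not count connections or the descriptions of transfer functions.

For multiplication we improve on known bounds already at $k=2$. Multiplication has polynomial-size threshold circuits of depth three [16]. At larger depth, the best gate counts known to us come from Boolean circuits. These are $O(n\log n\log\log n)$ at logarithmic depth [15], and $n(\log n)^{1/2+o(1)}$ in recent work [17], which also gives a conditional $\Omega(n\sqrt{\log n})$ lower bound for Boolean circuits. Corollary 13 needs only $O(n\,2^{\log^*n})$ threshold gates.

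Several of our tools have precedents. Packing many gates into one word and routing between words is used in secure computation [2], where matching arguments also appear [4]. Our codes are an integer counterpart of the reverse multiplication-friendly embeddings of [1]. Those are built over finite fields and are likewise composed by concatenation. The recursion for multiplication is an integer counterpart of recursive Chinese remaindering for polynomials [9]. The rectangle argument in the lower bounds is adapted from [5, 14].

Section 2 constructs the codes and proves the simulation. Section 3 establishes its limits and treats multiplication. Section 4 lists the remaining questions.

## 2. Relationship Between Models

We first isolate the communication problem. An *$(r,R)$-code* over $\mathbf Z_q$ consists of a map $\varphi$ from $\mathbf Z_q^r$ to the nonnegative integers and nonnegative integers $w_1,\ldots,w_r$, with two properties.

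1. $\varphi(x,\ldots,x)=x$ for every $x\in\mathbf Z_q$.
2. For all words $a^1,\ldots,a^r\in\mathbf Z_q^r$, the sum $\sum_jw_j\varphi(a^j)$ is less than $R$ and determines the diagonal $(a^1_1,a^2_2,\ldots,a^r_r)$.

We call $r$ the number of *channels* and $R$ the *range*. Property 2 forces $w_j\ge1$, so all values of $\varphi$ are below $R$. It also forces $R\ge q^r$, so $r\le\log R$. The identity map with $w_1=1$ is a $(1,q)$-code.

**Lemma 1** *Suppose that there is an $(r,R)$-code. Let $p_1,\ldots,p_m\ge R$ be distinct primes with product $\Pi$. Then there is an $(mr,\,mr\Pi^2)$-code.*

**Proof:** Index the new channels by pairs $(i,j)$ with $i\le m$ and $j\le r$. A word $a\in\mathbf Z_q^{mr}$ consists of $m$ blocks $a[1],\ldots,a[m]\in\mathbf Z_q^r$. By the Chinese remainder theorem, define $\varphi'(a)$ and $w'_{ij}$ in $\mathbf Z_\Pi$ by

$$\varphi'(a)\equiv\varphi(a[l]),\qquad w'_{ij}\equiv\begin{cases}w_j&\text{if } l=i\\0&\text{if } l\ne i\end{cases}\pmod{p_l},\qquad 1\le l\le m.$$

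For the constant word $(x,\ldots,x)$ all residues equal $x$, so Property 1 holds.

Given words $a^{ij}$, the sum $S=\sum_{i,j}w'_{ij}\varphi'(a^{ij})$ is less than $mr\Pi^2$, and

$$S\equiv\sum_{j=1}^rw_j\,\varphi(a^{ij}[i])\pmod{p_i}.$$

The right side is a nonnegative integer below $R\le p_i$, so $S$ determines it exactly. By Property 2 of the given code, it determines symbol $j$ of $a^{ij}[i]$ for every $j$. This is symbol $(i,j)$ of $a^{ij}$, as required. □

One application of Lemma 1 roughly doubles the number of bits per channel, but it can increase the number of channels exponentially. Very few applications are therefore needed.

**Theorem 2** *For all $k\ge q\ge2$ there is an $(r,k)$-code over $\mathbf Z_q$ with $r=\Omega(\lambda(q,k))$.*

**Proof:** By Chebyshev's estimates, the first $R$ primes that are at least $R$ are at most $c_0R\log R$, for a constant $c_0$. Apply Lemma 1 with $m\le R$ of these primes. Since $r\le\log R$, the new range $R'$ satisfies

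$$\log R'\le2m(1+\varepsilon(R))\log R,\qquad\text{where }\ \varepsilon(R)=\frac{2\log\log R+\log c_0+1}{\log R}.\tag{1}$$

Start with $(r_0,R_0)=(1,q)$, and obtain $(r_{j+1},R_{j+1})$ from $(r_j,R_j)$ by taking $m=R_j$. Then $R_{j+1}\ge2^{R_j}$, so $\sum_j\varepsilon(R_j)$ is bounded by an absolute constant. By (1),

$$\frac{\log R_j}{r_j}\le2^j\log q\prod_{i<j}(1+\varepsilon(R_i))=O(2^j\log q).$$

Let $j$ be the largest index with $R_j\le k$. Then $j\le\log^*k-\log^*q$. Put

$$m=\left\lfloor\frac{\log k}{2(1+\varepsilon(R_j))\log R_j}\right\rfloor.$$

We have $m<R_j$, since otherwise (1) would give $R_{j+1}\le k$. If $m\ge1$, apply Lemma 1 once more with $m$ primes. If $m=0$, keep the $j$th code. In both cases the range is at most $k$, and the number of channels is

$$\max(m,1)\,r_j=\Omega\!\left(\frac{r_j\log k}{\log R_j}\right)=\Omega\!\left(\frac{\log k}{2^j\log q}\right)=\Omega(\lambda).\qquad\square$$

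Consider now a network of *cells* joined by wires, each wire carrying a symbol of $\mathbf Z_q$. The symbols leaving a cell are arbitrary functions of the symbols entering it. An external input may feed any number of wires. One designated cell produces the output symbol, and any wires leaving that cell carry this symbol. The network is either acyclic or updated synchronously.

**Lemma 3** *Suppose that there is an $(r,k)$-code, and that at most $r$ wires enter and at most $r$ wires leave each cell. Then each cell can be replaced by one nonmonotone $k$-ary neuron without changing the output. The weights are nonnegative integers, all weighted sums lie in $\mathbf Z_k$, and two neurons are connected only if their cells are.*

**Proof:** Form a bipartite multigraph whose edges are the wires. The left side has a vertex for each cell as a sender, and a separate vertex for each wire that starts at an external input. The right side has a vertex for each cell as a receiver. All degrees are at most $r$. By König's edge-coloring theorem, the wires can be given colors $c(e)\in\{1,\ldots,r\}$ that are distinct at every vertex.

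Assign a word in $\mathbf Z_q^r$ to each cell. Its $j$th symbol is the symbol on the outgoing wire of color $j$, or zero if there is no such wire. For the output cell and for each external input, use instead the constant word that repeats its symbol. Each neuron will output $\varphi$ of its cell's word. By Property 1, the inputs are already in this form and the output needs no decoding.

Give wire $e$ the weight $w_{c(e)}$, and add the weights of parallel wires. The sum arriving at a neuron is then $\sum_jw_j\varphi(a^j)$, where $a^j$ is the word of the source of its incoming wire of color $j$. A missing color contributes the zero word. This sum lies in $\mathbf Z_k$ and determines every $a^j_j$, which is the symbol on the incoming wire of color $j$.

The required output of the neuron is therefore a function of the sum. Every function from $\mathbf Z_k$ to $\mathbf Z_k$ is realized by a transfer function with thresholds $1,\ldots,k-1$. In the synchronous case, start each neuron at the code of its cell's initial word and apply the same argument at every step. □

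We can now prove the main theorem. The case $h=1$ gives the smallest size. Larger values of $h$ exchange part of the saving in size for a saving in depth.

**Theorem 4** *Let $q\ge2$, $h\ge1$ and $k\ge q^{2^h}$ be integers. Every circuit over $\mathbf Z_q$ of size $s$ and depth $d$ is simulated by a nonmonotone $k$-ary neural circuit of size $O(1+2^hs/\lambda)$ and depth $O(1+d/h)$. Its weights are nonnegative integers and all its weighted sums lie in $\mathbf Z_k$.*

**Proof:** Hoover, Klawe and Pippenger [6] showed that identity gates can be inserted into a single-output circuit of fan-in two so that every gate has fan-out at most two, while size and depth grow by constant factors. Their construction concerns only the underlying graph, so it applies over $\mathbf Z_q$. Assume that this has been done.

Divide the levels of the circuit into bands of $h$ consecutive levels. Tracing a gate back through its band expresses it as a function of at most $2^h$ inputs and gates of earlier bands. Let it read these directly. A gate $v$ is now read only by gates that are reachable, inside one band, from one of the two original successors of $v$. Hence fan-in and fan-out are both at most $\Delta=2^{h+1}$.

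Take the code of Theorem 2. If $r<\Delta$, use one neuron per gate, with weights $1,q,q^2,\ldots$ on its inputs. This is possible because $k\ge q^{2^h}$. The size is $O(s)$, which suffices because $\lambda=O(r)=O(2^h)$.

If $r\ge\Delta$, list the gates band by band, with the output gate last. Cut the list into consecutive cells of $\lfloor r/\Delta\rfloor$ gates, the last cell possibly smaller. Dependencies between different cells become wires. At most $r$ wires enter a cell and at most $r$ leave it, and every wire leads to a later cell. Lemma 3 gives a neural circuit of size $O(1+\Delta s/r)$.

For a cell $C$, let $\ell(C)$ and $u(C)$ be the lowest and highest bands that it meets. A wire from $C$ to $C'$ implies $\ell(C')\ge u(C)$ and $u(C')>\ell(C)$. Thus $\ell+u$ increases along every wire, and the depth is at most twice the number of bands. □

For example, take $q=2$ and $k=s$. Every Boolean circuit of size $s$ then has a neural circuit with $O(s\,2^{\log^*s}/\log s)$ neurons of $\log s$ bits each. For any fixed $0<\epsilon<1$, it also has one with $s/(\log s)^{1-\epsilon-o(1)}$ neurons and depth $O(1+d/(\epsilon\log\log s))$.

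The same saving is available for networks with feedback, with no loss of time.

**Corollary 5** *Consider a synchronous network of $s$ nodes with states in $\mathbf Z_q$, a fixed initial state and one output node. Suppose that each node reads at most $\Delta$ nodes or inputs and is read by at most $\Delta$ nodes. If $k\ge q^\Delta$, then a synchronous network of $O(1+\Delta s/\lambda)$ nonmonotone $k$-ary neurons produces the same output at every time step.*

**Proof:** Take $r$ from Theorem 2. If $r<\Delta$, use one neuron per node as above. Otherwise put the output node in a cell of its own, and divide the other nodes into cells of $\lfloor r/\Delta\rfloor$ nodes, one cell possibly smaller. Treat every dependency as a wire, including those within a cell, and apply Lemma 3. □

The circuit being simulated may itself be neural.

**Corollary 6** *If $k\ge q^2$, every nonmonotone $q$-ary neural circuit with inputs in $\mathbf Z_q$, integer weights and weight $w$ is simulated by a nonmonotone $k$-ary neural circuit of size $O(1+w/\lambda)$.*

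**Proof:** Remove the constant neurons. By Theorem 4, it suffices to replace a neuron of total absolute incoming weight $v\ge1$ by $O(v)$ gates over $\mathbf Z_q$.

Repeat each input according to the absolute value of its weight, using $q-1-x$ in place of $x$ for negative weights. Up to an additive constant, the weighted sum is now a sum of $v$ digits. A balanced tree of ripple-carry adders produces its $O(1+\log v)$ base-$q$ digits with $O(\sum_jjv/2^j)=O(v)$ gates.

Round the thresholds up to integers and scan these digits from the most significant one. At each point, either the digits read so far are a prefix of some threshold, or they already determine the output. It is enough to remember one flag together with the index of that threshold or the output value. Updating this information takes $O(1)$ gates per digit. □

The transfer functions can also be made monotone.

**Corollary 7** *If $k\ge q^4$, every circuit over $\mathbf Z_q$ of size $s$ and depth $d\ge1$ is simulated by a homogeneous $k$-ary neural circuit with integer weights, size $O(1+s/\lambda)$ and depth $O(d)$.*

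**Proof:** Apply Theorem 4 with $h=1$ and $K=\lfloor\sqrt k\rfloor$ levels. Note that $\lambda(q,K)=\Omega(\lambda(q,k))$. Write each transfer function on $\mathbf Z_K$ as $g(0)+g^+-g^-$, where $g^+$ accumulates its upward steps and $g^-$ its downward steps. Both are nondecreasing, with integer values below $K^2\le k$.

Each of $g^+$ and $g^-$ is computed by a homogeneous neuron, since a step of height $a$ at the integer $y$ is obtained by placing $a$ thresholds in $(y-1,y]$. Unused thresholds are placed above $K$. Later neurons read the difference and absorb $g(0)$ into their thresholds. One extra neuron produces the output. □

## 3. Resource Trade-offs

We first show that Theorem 4 is nearly optimal, and that the freedom to place thresholds unevenly is essential. Both facts follow from a lemma about rectangles.

**Lemma 8** *Let $u$ and $v$ be real functions on finite nonempty sets $A$ and $B$. Let $k-1$ thresholds divide the line into intervals $[t_i,t_{i+1})$. Then there are $A'\subseteq A$ and $B'\subseteq B$ with $|A'|\ge|A|/k$ and $|B'|\ge|B|/k$ such that $u(x)+v(y)$ stays in one interval on $A'\times B'$.*

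**Proof:** List the values of $u$ in nondecreasing order, with repetitions. For $0\le i\le k$, let $\alpha_i$ be the value in position $\max(1,\lceil i|A|/k\rceil)$. For $i\ge1$, the set $A_i=\{x:\alpha_{i-1}\le u(x)\le\alpha_i\}$ has at least $|A|/k$ elements. Define $\beta_i$ and $B_i$ in the same way from $v$, and put $\gamma_i=\alpha_i+\beta_i$.

One of the $k$ disjoint intervals $(\gamma_{i-1},\gamma_i]$ contains no threshold. On the corresponding rectangle $A_i\times B_i$ the sum lies in $[\gamma_{i-1},\gamma_i]$, so this rectangle has the required property. □

**Theorem 9** *Let $q,k\ge2$ and $N=n\lfloor\log q\rfloor$. There is a function with a circuit over $\mathbf Z_q$ of size $2n-1$ for which the following hold, even with arbitrary real weights.*

*(a) Every nonmonotone $k$-ary neural circuit computing it has size at least $N/(2\log k)$.*

*(b) Every circuit of uniform $k$-ary neurons computing it has size at least $(N-2)/6$, regardless of $k$.*

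**Proof:** For $x,y\in\mathbf Z_q^n$, take the lowest $\lfloor\log q\rfloor$ bits of each digit, and compute the inner product modulo two of the two resulting $N$-bit vectors. This uses one gate for each pair $(x_i,y_i)$ and $n-1$ gates for the parity. Restrict the digits to values below $2^{\lfloor\log q\rfloor}$, so that $x$ and $y$ each have $2^N$ possible values. By Lindsey's lemma, a rectangle on which the inner product is constant has at most $2^N$ points.

For (a), process the $z$ neurons in topological order, keeping a rectangle on which all processed neurons are constant. On this rectangle the next weighted sum has the form $u(x)+v(y)$. Lemma 8 makes that neuron constant while retaining at least a fraction $k^{-2}$ of the rectangle. At the end the output is constant, so $2^{2N}k^{-2z}\le2^N$.

For (b), require only that each processed neuron has the form $u(x)+v(y)$ on the rectangle. After rescaling, the next neuron computes

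$$\min\bigl(k-1,\ \max(0,\lfloor u(x)+v(y)\rfloor)\bigr).$$

Apply Lemma 8 with three intervals to fix whether $u+v$ is negative, lies in $[0,k)$, or is at least $k$. Apply it with two intervals to fix whether the fractional parts of $u$ and $v$ add up to at least 1. The neuron is now either constant or equal to $\lfloor u(x)\rfloor+\lfloor v(y)\rfloor$ plus a constant. At least a fraction $1/36$ of the rectangle remains. A last application with two intervals makes the Boolean output constant. Hence $2^{2N}36^{-z}/4\le2^N$. □

Theorems 4 and 9 show that the worst-case size is $\Theta(1+s\log q/\log k)$ whenever $k\ge q^2$ and $\log^*k-\log^*q$ is bounded.

In Corollary 6, weight cannot in general be replaced by size. Lupanov [11] showed that every Boolean function of $n$ variables has a threshold circuit of size $O(\sqrt{2^n/n})$. The standard counting argument shows that even exponentially many levels do not improve this order.

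**Theorem 10** *If $k\le2^{n/3}$, some Boolean function of $n$ variables requires $\Omega(\sqrt{2^n/n})$ nonmonotone $k$-ary neurons.*

**Proof:** Consider circuits of size $z$, and fix the functions computed by the neurons preceding a given one. That neuron is determined by its $k$ output values and by the signs of at most $k2^n$ linear forms in at most $n+z+k$ parameters. It therefore computes one of at most

$$k^k(k2^n+1)^{n+z+k}=2^{O(n(n+z+k))}$$

functions. Computing all Boolean functions requires $2^n=O(nz(n+z+k))$, which gives the bound. □

We turn to multiplication, where a direct use of Chinese remaindering does better than applying Theorem 4 to the known Boolean circuits. Call an integer quantity *available* if it is an affine function, with integer coefficients, of the inputs and of the neurons built so far. An available quantity can be used in a weighted sum at no cost in size.

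**Lemma 11** *Let $M$ be a positive integer. If $u$ is available and $0\le u<Mk^j$, then $j$ homogeneous $k$-ary neurons produce the base-$k$ digits of $\lfloor u/M\rfloor$ and make $u\bmod M$ available.*

**Proof:** A neuron with thresholds $iMk^{j-1}$, $1\le i<k$, produces the leading digit. Subtract $Mk^{j-1}$ times this digit from $u$ and repeat. □

**Theorem 12** *For $2\le k\le n$, the base-$k$ digits of the product of two $n$-bit numbers are computed by a nonmonotone $k$-ary neural circuit with integer weights and size*

$$O\!\left(2^{\log^*n-\log^*k}\,\frac{n}{\log k}\right).$$

**Proof:** A *task of length $b$* is to make $xy$ available, given available integers $0\le x,y<2^b$. Let $p_1,\ldots,p_m\le P$ be distinct primes with product $\Pi\ge2^{2b}$. The task is carried out in four steps.

1. Extract the base-$k$ digits of $x$ and $y$. By Lemma 11 this takes $2\lceil b/\log k\rceil$ neurons.
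2. For each $i$, weight the $l$th digit of $x$ by $k^l\bmod p_i$. The sum is congruent to $x$ modulo $p_i$ and is less than $bkp_i$. Thus $\lceil\log_k(bk)\rceil$ neurons make $x_i=x\bmod p_i$ available. Obtain $y_i$ in the same way.
3. Make each product $x_iy_i$ available.
4. Let $e_i\in\mathbf Z_\Pi$ be 1 modulo $p_i$ and 0 modulo the other primes. The available number $\sum_ie_ix_iy_i$ is less than $mP^2\Pi$, and its remainder modulo $\Pi$ is $xy$. Obtain this remainder with $\lceil\log_k(mP^2)\rceil$ neurons.

Let $b_0=\max(c,k^{1/3})$ for a large constant $c$. We claim that a task of length $b\le b_0$ costs $O(1+b/\log k)$ neurons. If $b\le c$, extract the bits of $x$ and $y$ and form all their pairwise products, using a constant number of threshold gates. Otherwise $k>c^3$, and the primes between $k^{1/4}$ and $k^{1/2}$ have product above $2^{2b}$. Already $m=O(1+b/\log k)$ of them suffice. Step 3 then takes one neuron per prime, because $x_i+p_iy_i$ and $x_iy_i$ both lie in $\mathbf Z_k$. This proves the claim.

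For $b>b_0$, take primes in increasing order until their product reaches $2^{2b}$, and perform Step 3 recursively. Chebyshev's estimates give $P=O(b)$ and $m=O(b/\log b)$. The subtasks have lengths $b_i=\lceil\log p_i\rceil$, where

$$b_i\le\log b+O(1),\qquad\sum_ib_i\le2b\left(1+\frac{c'}{\log b}\right)\tag{2}$$

for a constant $c'$. Since $k<b^3$, Steps 1, 2 and 4 cost $O(b/\log k)$ neurons. Also $m=O(b/\log k)$, so the additive $O(1)$ cost of each terminal subtask can be charged to its parent. The total cost is therefore $O(1/\log k)$ times the sum of the lengths of all tasks.

Along any branch of the recursion, each length is at least exponential in the next. The product of the factors $1+c'/\log b$ along the branch is thus bounded by a constant. By (2), the tasks at recursion depth $j$ have total length $O(2^jn)$. The first inequality in (2) also shows that the recursion ends by depth $\log^*n-\log^*k+O(1)$. Summing over $j$ gives the stated size. Extracting the digits of the final product takes another $\lceil2n/\log k\rceil$ neurons. □

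The output alone occupies at least $n/\log k$ neurons. Theorem 12 is therefore optimal up to a constant factor as soon as $k$ is at least a fixed iterate of the logarithm of $n$. For $k=2$, one preliminary step makes the weights and the depth small as well.

**Corollary 13** *Two $n$-bit numbers can be multiplied by a threshold circuit with $O(n\,2^{\log^*n})$ gates, depth $O(\log n)$ and integer weights of absolute value $n^{O(1)}$.*

**Proof:** For $k=2$ the construction of Theorem 12 uses only threshold gates. A task of length $b$ adds depth $O(b)$ to that of its subtasks, and multiplies their coefficients by at most $2^{O(b)}$. The subtasks have length $\log b+O(1)$. By induction the task has depth $O(b)$, and all its coefficients are at most $2^{O(b)}$. We use it only for $b=O(\log n)$.

Let $\beta=\lceil\log n\rceil$ and $m=\lceil n/\beta\rceil$. Write the factors as $X(2^\beta)$ and $Y(2^\beta)$, where $X$ and $Y$ are polynomials of degree less than $m$ with $\beta$-bit coefficients. Choose a prime $p$ with $m4^\beta<p\le2m4^\beta$.

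For $0\le t\le2m-2$, each of $X(t)$ and $Y(t)$ is congruent modulo $p$ to a combination of the input bits with coefficients in $\mathbf Z_p$. Lemma 11 makes each residue available with $O(\log n)$ gates. Multiply the $2m-1$ pairs of residues in parallel, using $O(2^{\log^*n}\log n)$ gates per pair.

The coefficients of $XY$ lie in $\mathbf Z_p$. By interpolation, each is a fixed linear combination of these products modulo $p$. Lemma 11 recovers each coefficient and its bits with $O(\log n)$ gates.

A coefficient has at most $4\beta$ bits. Grouping the coefficients by their index modulo four therefore expresses the product as a sum of four numbers whose bits are already known. Add these by Boolean circuits of linear size and logarithmic depth [8]. □

Obradović [12] added two $n$-digit numbers with a single layer of $n+1$ nonmonotone neurons, using weights of unrestricted length. With such weights and polynomially many levels, multiplication needs only one more layer.

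**Theorem 14** *Two $n$-digit numbers in base $q$ can be multiplied by a nonmonotone $k$-ary neural circuit with rational weights, depth 2 and size $10n+4$, where $k=(nq)^{O(1)}$.*

**Proof:** Let $m=4n+2$. Choose $P=(nq)^{O(1)}$ such that $P\ge\max(2q,8m)$ and $[P/2,P]$ contains $m$ primes $p_1,\ldots,p_m$. Let $\Pi$ be their product and put $H=2mP$. Then $\Pi\ge(P/2)^{4n+2}\ge Hq^{4n}$.

Let $c_i$ be the inverse of $4\Pi/p_i$ modulo $p_i$. The first layer has $2m$ neurons, which output

$$c_i(x+y)^2\bmod p_i\qquad\text{and}\qquad\bigl(-c_i(x-y)^2\bigr)\bmod p_i.$$

Each is a function of one integer weighted sum of the input digits, with weights $\pm(q^l\bmod p_i)$. That sum has absolute value at most $2nqP$, so polynomially many levels suffice.

Let $u_i<2p_i$ be the sum of the two outputs for $p_i$. Then $u_i\Pi/p_i\equiv xy\pmod{p_i}$, and so

$$\sum_iu_i\Pi/p_i=xy+\kappa\Pi$$

for an integer $\kappa$ with $0\le\kappa<2m$.

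For $0\le j<2n$, put $Q=q^{j+1}$ and $L=\sum_iu_i\{\Pi/(p_iQ)\}$, where braces denote the fractional part. The number $L$ is a multiple of $1/Q$ in $[0,H)$, and $L-\kappa\Pi/Q\equiv xy/Q\pmod1$. Give the $j$th output neuron the weighted sum

$$S=L+H\sum_iu_i/p_i=L+H\kappa+Hxy/\Pi.$$

The last term lies in $[0,1/Q)$. Hence $\kappa=\lfloor S/H\rfloor$, and the $j$th digit of $xy$ is

$$\bigl\lfloor q\,\{xy/Q\}\bigr\rfloor=\bigl\lfloor q\,\bigl\{S-\lfloor S/H\rfloor\,\Pi/Q\bigr\}\bigr\rfloor.$$

On $[0,2mH)$ the right side is a right-continuous step function of $S$ with at most $2m(Hq+1)$ steps. It is therefore a transfer function with $(nq)^{O(1)}$ levels. The size is $2m+2n=10n+4$. □

## 4. Conclusions

The savings that multivalued neurons give for addition and for symmetric functions have a counterpart for every circuit. One $k$-ary neuron replaces about $\log k/\log q$ gates over $\mathbf Z_q$, regardless of the wiring. This rate is best possible in the worst case, up to the factor $2^{\log^*k-\log^*q}$. Monotone transfer functions attain it too, whereas equally spaced thresholds give no general saving.

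The simulation also indicates why the rectangle bound is hard to improve. For any choice of $4\le k\le2^n$, a lower bound of $\omega(n\,2^{\log^*k}/\log k)$ neurons for an explicit Boolean function of $n$ variables would prove that the function has no Boolean circuits of linear size.

Three questions remain. The first is whether the iterated logarithm can be removed from Theorem 4, for which a binary code with $r$ channels and range $2^{O(r)}$ would suffice. The second is whether multiplication has threshold circuits with $O(n)$ gates. The third concerns circuits much larger than their number of inputs. The hard functions of Theorem 9 have linear size, so a greater saving for larger circuits is not excluded.
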